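# Exact Statistical Limits of Convex Relaxations for Sparse Submatrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a sparse $s\times s$ principal submatrix of a noisy $d\times d$ matrix can be estimated by the value of a convex relaxation of the scan statistic. We ask how much accuracy each additional level of relaxation buys. For the sum-of-squares hierarchy with nonnegative moments, we answer this with the exact constant. At every fixed level $\ell$, and for all $s\to\infty$ with $s\le d^{1/(2\ell)}$, the worst-case error is

$$\min\Big\{\frac{4\log(d/s^2)}{3\ell-1},\ \frac{2\log(d/s^{\ell+1})}{\ell}\Big\}^{1/2}+o\big(\sqrt{\log d}\big).$$

For $\ell\ge2$ the formula has a phase transition at $s=d^{1/(3\ell+1)}$. For $s=d^{o(1)}$, it equals the error of exhaustive search over submatrices of size $3\ell$, and dropping nonnegativity strictly worsens the constant at every level $\ell\ge 2$. We also obtain sharp thresholds for the stochastic block model.

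## 1 Introduction

Many optimal procedures in high dimensional statistics search over all sparse supports. A basic example is the scan statistic, the largest average of an $s\times s$ principal submatrix, which estimates the mean $\beta^*$ of a hidden submatrix. The search is intractable, so one reports the value of a convex relaxation. The sum-of-squares (SoS) hierarchy (Lasserre, 2001; Parrilo, 2003) supplies a relaxation of size $d^{O(\ell)}$ for each level $\ell$.

Wang, Gu and Liu (2015) showed that this has a statistical price. For $s=o\{[d/(\log d)^2]^{1/(2\ell)}\}$, the worst-case error at level $\ell$ is at least a constant, while the largest entry of the matrix has error $O(\sqrt{\log d})$. Neither bound depends on $\ell$. They leave open whether one more level improves the estimator at all.

We determine the dependence on the level. Let $\mathcal H^{(\ell)}_+$ contain the level-$\ell$ SoS relaxation with an entrywise nonnegative moment matrix, and all weaker relaxations. Let $\mathcal P(s,d)$ be the sub-Gaussian model of §2. For $s\to\infty$ with $s\le d^{1/(2\ell)}$, which covers the range above, we prove

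$$\inf_{\widehat\beta\in\mathcal H_+^{(\ell)}}\sup_{\mathbb P\in\mathcal P(s,d)}\mathbb E_{\mathbb P}|\widehat\beta-\beta^*|=\min\Big\{\frac{4\log(d/s^2)}{3\ell-1},\ \frac{2\log(d/s^{\ell+1})}{\ell}\Big\}^{1/2}+o\big(\sqrt{\log d}\big).\tag{1.1}$$

Nonnegativity matters at leading order. For $s=d^{o(1)}$, the right-hand side is asymptotic to $\sqrt{8\log d/(6\ell-2)}$. Without nonnegativity, for $\ell\ge2$, we show that the value on Gaussian noise lies asymptotically in the interval

$$\Big[\sqrt{8\log d/(5\ell-2)},\ \sqrt{8\log d/(4\ell-4)}\Big].\tag{1.2}$$

We do not determine the constant within (1.2).

The closest earlier results concern low levels or dense graphs. Hajek, Wu and Xu (2016) analyze the nonnegative first level for Gaussian submatrix localization. Deshpande and Montanari (2015) treat a nonnegative second level by thresholding the matrix to a random graph, as we do. Their positivity theorem allows edge probability $d^{-\gamma}$ with $\gamma<1/12$, and we show that the sharp exponent at that level is $2/5$. Our feasible solution is the clique-counting solution of Meka, Potechin and Wigderson (2015), which goes back to Feige and Krauthgamer (2003). Hopkins, Kothari and Potechin (2015) prove that at edge probability $1/2$ it is feasible up to $s\approx d^{1/(\ell+1)}$. We extend this to polynomially sparse graphs. Pseudo-calibration gives SoS lower bounds for much larger $s$ (Barak et al., 2016; Hopkins et al., 2017; Jones et al., 2023), but those bounds do not identify the value of a given level. Sharp results for the first level of the clique problem appear in Coja-Oghlan (2005) and Potechin and Xu (2026).

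To our knowledge, the constant in (1.1) was not known at any level $\ell\ge2$. Its proof needs an upper bound over all feasible solutions, including those that combine entries of different magnitudes. For this we develop an argument of Kelner, described by Hopkins, Kothari and Potechin (2015). There it rules out one particular solution. Here, combined with nonnegativity, it bounds all of them.

We describe the models in §2 and the relaxations in §3. The results are stated in §4 and proved in §5, and §6 lists what remains open.

## 2 Statistical Model

We use the two models of Wang, Gu and Liu (2015). Throughout, $\ell\ge1$ is fixed, $s$ is known, and

$$d\to\infty,\qquad s\to\infty,\qquad \log s/\log d\to\alpha\in[0,1/(2\ell)].$$

We write "w.h.p." for "with probability tending to one". Constants $C$ may depend on fixed parameters, but not on $s$ or $d$.

### 2.1 Sparse Principal Submatrix Estimation

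We observe a symmetric matrix $\mathbf X$ with zero diagonal and entries

$$X_{ij}=\beta^*\,\mathbb 1(i,j\in\mathcal S^*)+Z_{ij},\qquad i<j.$$

Here $\beta^*\ge0$, and $\mathcal S^*\subseteq[d]$ has size $s$. The $Z_{ij}$ are independent and satisfy $\mathbb Ee^{tZ_{ij}}\le e^{t^2/2}$ for all real $t$. We call this family $\mathcal P(s,d)$. The *Gaussian null* is its member with $\beta^*=0$ and standard normal noise.

### 2.2 Stochastic Block Model

We observe the adjacency matrix $\mathbf G$ of a graph with independent edges. Pairs inside $\mathcal S^*$ are joined with probability $\beta^*\in[p,1]$, and all other pairs with probability $p=d^{-\gamma}$, where $\gamma>0$ is fixed. The *null* is the case $\beta^*=p$, that is, $G(d,p)$. The estimators below are applied with $\mathbf G$ in place of $\mathbf X$.

## 3 Convex Relaxation Hierarchy

**Notation:** Let $[d]^{(k)}$ be the set of $k$-tuples of distinct indices, and let $(s)_k=s(s-1)\cdots(s-k+1)$. For a tuple $x$ and a set $A$ of positions, $x_A$ is the subtuple and $K(A)$ is the set of pairs in $A$. A tuple used as a subscript stands for its set of entries.

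The level-$\ell$ SoS relaxation has variables $y_S$ for $S\subseteq[d]$, $|S|\le2\ell$. It maximizes $\sum_{i\ne j}X_{ij}y_{\{i,j\}}/(s)_2$ subject to

$$y_\varnothing=1,\qquad \sum_{i\notin S}y_{S\cup\{i\}}=(s-|S|)y_S\quad(|S|<2\ell),\qquad (y_{S\cup T})_{|S|,|T|\le\ell}\succeq0.\tag{3.1}$$

This is the program of Wang, Gu and Liu (2015) with repeated indices merged. Its value is $\widehat\beta^{(\ell)}_{\rm SoS}$. Adding the constraints $y_S\ge0$ for all $S$ gives the value $\widehat\beta^{(\ell)}_+$. We let $\mathcal H^{(\ell)}_+$ be the class of all estimators that are pointwise at least $\widehat\beta^{(\ell)}_+$. It contains $\widehat\beta^{(\ell)}_{\rm SoS}$ and every weaker relaxation.

We use two other descriptions of $y$. First, put $v_S=\prod_{i\in S}v_i$. Then $\widetilde{\mathbb E}v_S=y_S$ defines a linear functional on polynomials modulo $v_i^2=v_i$. The last constraint in (3.1) says that $\widetilde{\mathbb E}q^2\ge0$ whenever $\deg q\le\ell$.

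Second, the linear constraints say exactly that

$$\mu_k(x)=y_x/(s)_k,\qquad x\in[d]^{(k)},$$

are the marginals of an exchangeable signed measure $\mu=\mu_{2\ell}$ of mass one. The objective equals $\mathbb E_\mu X_{x_1x_2}$. We call $\mu$ *feasible* if $y$ satisfies (3.1). The constraints $y_S\ge0$ say that $\mu$ is a probability measure.

## 4 Main Result

Define

$$\gamma'=\frac{2(1-2\alpha)}{3\ell-1},\qquad\gamma''=\frac{1-(\ell+1)\alpha}{\ell},\qquad\gamma_\ell(\alpha)=\min\{\gamma',\gamma''\}.$$

The minimum equals $\gamma'$ for $\alpha\le1/(3\ell+1)$, and $\gamma''$ otherwise.

### 4.1 Sparse Principal Submatrix Estimation

**Theorem 4.1.** Under the Gaussian null, $\widehat\beta^{(\ell)}_+/\sqrt{2\log d}\to\sqrt{\gamma_\ell(\alpha)}$ in probability. Moreover,

$$\inf_{\widehat\beta\in\mathcal H_+^{(\ell)}}\sup_{\mathbb P\in\mathcal P(s,d)}\mathbb E_{\mathbb P}|\widehat\beta-\beta^*|=\big(\sqrt{\gamma_\ell(\alpha)}+o(1)\big)\sqrt{2\log d},$$

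and $\widehat\beta^{(\ell)}_+$ attains this risk.

*Proof.* Deferred to §5.1. □

Passing to subsequences gives (1.1). For $\alpha=0$ the risk is asymptotic to $2\sqrt{\log d/(3\ell-1)}$. By a union bound and the classical threshold for $k$-cliques, the largest average of a $k\times k$ principal submatrix of Gaussian noise is asymptotic to $2\sqrt{\log d/(k-1)}$. So a program whose variables involve $2\ell$ indices matches exhaustive search over $3\ell$ indices.

The next theorem shows that semidefiniteness alone does not achieve this.

**Theorem 4.2.** Let $\ell\ge2$ and $\alpha=0$. Under the Gaussian null, w.h.p.

$$\sqrt{\frac{4}{5\ell-2}}-o(1)\le\frac{\widehat\beta^{(\ell)}_{\rm SoS}}{\sqrt{2\log d}}\le\sqrt{\frac1{\ell-1}}+o(1).$$

*Proof.* Deferred to §5.1. □

The lower bound exceeds $\sqrt{\gamma_\ell(0)}$. To match level $\ell$ with nonnegativity, the plain hierarchy needs level at least $6\ell/5$.

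### 4.2 Stochastic Block Model

In this model, $\gamma_\ell(\alpha)$ marks the density at which the estimator stops depending on the data.

**Theorem 4.3.** If $\gamma<\gamma_\ell(\alpha)$, then w.h.p. $\widehat\beta^{(\ell)}_+=1$, for any $\beta^*$. If $\gamma>\gamma_\ell(\alpha)$, then under the null w.h.p. $\widehat\beta^{(\ell)}_+\le1-\binom{2\ell}2^{-1}+o(1)$.

*Proof.* Deferred to §5.2. □

The value is always $1$ when $\beta^*=1$. Hence $\gamma_\ell(\alpha)$ is the sharp threshold for detecting a planted $s$-clique by any function of $\widehat\beta_+^{(\ell)}$.

The first branch of this threshold also holds for the plain hierarchy. Let $\omega_\ell(\mathbf G)$ be the usual SoS bound on the clique number. It is the maximum of $\sum_iy_{\{i\}}$ subject to the first and last constraints of (3.1), with $y_S=0$ whenever $S$ is not a clique.

**Theorem 4.4.** Under the null, the following hold w.h.p.

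(i) If $\gamma>2/(3\ell-1)$, then $\omega_\ell(\mathbf G)\le C$. If $2/(3\ell+1)\le\gamma\le2/(3\ell-1)$, then
$$\omega_\ell(\mathbf G)=d^{o(1)}\sqrt{d\,p^{(3\ell-1)/2}}.$$
For smaller $\gamma$, this expression remains an upper bound.

(ii) Let $\ell\ge2$ and $\alpha\le1/(3\ell+1)$. Then $\widehat\beta^{(\ell)}_{\rm SoS}=1$ if $\gamma<\gamma_\ell(\alpha)$, and $\widehat\beta^{(\ell)}_{\rm SoS}<1$ if $\gamma>\gamma_\ell(\alpha)$.

(iii) Let $\ell\ge2$ and $\alpha=0$. Then $\widehat\beta^{(\ell)}_{\rm SoS}=1-o(1)$ if $\gamma<4/(5\ell-2)$.

*Proof.* Deferred to §5.2. □

Thus for $\alpha=0$ and $4/(6\ell-2)<\gamma<4/(5\ell-2)$, the plain hierarchy refutes an $s$-clique but cannot refute an $s$-subgraph of any fixed density below one.

## 5 Proof of Main Results

### 5.1 Proof for Sparse Principal Submatrix Estimation

Lemmas 5.1–5.3 give the upper bound in Theorem 4.1, and Lemmas 5.4–5.6 give the lower bound. We begin with a deterministic inequality.

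**Lemma 5.1.** Let $\mu\ge0$ be feasible and $1\le a,b\le\ell$. Let $k(z,x)$ be a function on $[d]^{(b)}\times[d]^{(a)}$ that vanishes when $z$ and $x$ overlap. Put $R(x,x')=\sum_zk(z,x)k(z,x')$. Let $R_j$ be the maximum of $|R(x,x')|$ over pairs with exactly $j$ common entries. Then

$$(\mathbb E_{\mu_{a+b}}k)^2\le C\sum_{j=0}^as^{-b-j}R_j.$$

*Proof.* Let $q_z=\sum_xk(z,x)v_x$. By Cauchy–Schwarz for $\widetilde{\mathbb E}$,

$$\big[(s)_{a+b}\mathbb E_{\mu_{a+b}} k\big]^2=\Big(\sum_z\widetilde{\mathbb E}[v_zq_z]\Big)^2\le\sum_zy_z\cdot\sum_z\widetilde{\mathbb E}q_z^2=(s)_b\sum_{x,x'}y_{x\cup x'}R(x,x').$$

Since $y\ge0$ and $\sum_{|S|=m}y_S=\binom sm$, the last sum is at most $C\sum_js^{2a-j}R_j$. □

The next lemma is a standard extension count in the style of Spencer (1990).

**Lemma 5.2.** Consider a symmetric matrix with independent entries above the diagonal. Fix a set of root positions and a disjoint set $W$ of positions. To each pair $e$ meeting $W$, attach a requirement that any given entry satisfies with probability at most $d^{-g_e}$. For an injective placement of the roots in $[d]$, let $N$ count its injective extensions to $W$ that satisfy all requirements. Put

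$$\Delta(U)=|U|-\sum_{e\cap U\ne\varnothing}g_e,\qquad\Delta=\max_{\varnothing\ne U\subseteq W}\Delta(U).$$

For every $\eta>0$, w.h.p. $N\le d^{\max\{\Delta,0\}+\eta}$ for all placements of the roots. If $\Delta<0$, then w.h.p. $N\le C$ for all placements.

*Proof.* In a sequence of $m$ extensions, let $U_t$ be the set of positions where the $t$-th extension uses an index not used before. The pairs meeting $U_t$ involve new matrix entries. So the expected number of valid sequences with given $U_1,\dots,U_m$ is at most $C_m\prod_td^{\Delta(U_t)}$. Hence $\mathbb EN^m\le C_md^{m\max\{\Delta,0\}}$. The first claim follows from Markov's inequality and a union bound, with $m$ a large constant.

If $N>(m|W|)^{|W|}$, we can greedily choose a sequence with every $U_t$ nonempty. This has probability at most $C_md^{m\Delta}$, which gives the second claim. □

A *pattern* is a fixed family of weights $g_e\ge0$, $e\in K([2\ell])$. Let $\mathcal E_g$ be the set of $x\in[d]^{(2\ell)}$ with $Z_{x_ix_j}\ge\sqrt{2g_{ij}\log d}$ whenever $g_{ij}>0$. Each such requirement has probability at most $d^{-g_{ij}}$.

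**Lemma 5.3.** Suppose the average of $\sqrt{g_e}$ exceeds $\sqrt{\gamma_\ell(\alpha)}$. Then w.h.p., uniformly over $\mathcal P(s,d)$, the supremum of $\mu(\mathcal E_g)$ over feasible $\mu\ge0$ is $o(1)$.

*Proof.* Write $g(U)$ for the total weight inside $U$, and $g(U,T)$ for the total weight between disjoint sets $U$ and $T$.

*Case 1: $\alpha\le1/(3\ell+1)$.* Here $\gamma_\ell(\alpha)=\gamma'\ge2\alpha$. For $|A|=\ell$ and $W\subseteq A^c$, define

$$\Phi_A(W)=(1-\alpha)|W|-g(W)-g(W,A)-\sum_{i\in A}\min\{\alpha,g(i,W)\}.$$

We first show that $\Phi_A(A^c)<0$ for some $A$. There are $m=\ell(3\ell-1)/2$ pairs meeting $A^c$, and $m\gamma'=\ell(1-2\alpha)$. Let $\sum'$ denote summation over these pairs. If $\Phi_A(A^c)\ge0$, then

$$\sum\nolimits'g_e\le m\gamma'+\sum_{i\in A}\big(\alpha-g(i,A^c)\big)_+\le m\gamma'+\sum\nolimits'\big(\sqrt{g_e}-\sqrt{\gamma'}\big)^2.$$

The second step uses $t^2+(t-\sqrt{\gamma'})^2\ge\gamma'/2\ge\alpha$. Expanding the square gives $\sum'\sqrt{g_e}\le m\sqrt{\gamma'}$. If this held for every $A$, averaging over $A$ would contradict the hypothesis.

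Fix $A$ with $\Phi_A(A^c)<0$, and an inclusion-minimal $W$ with $\Phi_A(W)<0$. Put $b=|W|\ge1$. For nonempty $U\subseteq W$, minimality gives $\Phi_A(W)<\Phi_A(W\setminus U)$. Removing $U$ lowers the $i$-th minimum by at most $\min\{\alpha,g(i,U)\}$. Therefore, for every $J\subseteq A$,

$$|U|-g(U)-g(U,W\setminus U)-g(U,A)-g(U,A\setminus J)<\alpha(b+|J|).\tag{5.1}$$

Place $z$ at the positions $W$ and $x$ at the positions $A$. Let $k(z,x)$ indicate that they are disjoint and satisfy the requirements of all pairs in $K(W\cup A)$ meeting $W$. Then $\mu(\mathcal E_g)\le\mathbb E_\mu k$.

Given $x,x'$, let $J$ be the set of positions in $x'$ of their common entries. Then $R(x,x')$ is at most an extension count whose roots are $x$ and $x'_{A\setminus J}$. For this count, $\Delta(U)$ is the left-hand side of (5.1). Lemma 5.2 gives $R_j=o(s^{b+j})$, by its first claim if $\alpha>0$ and its second if $\alpha=0$. Lemma 5.1 completes this case.

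*Case 2: $\alpha>1/(3\ell+1)$.* Here $\gamma_\ell(\alpha)=\gamma''$, and $\alpha\le1/(2\ell)$ gives $2\ell\gamma''\ge1-2\alpha$. Some position has incident weights $g_1\ge\dots\ge g_{2\ell-1}$ whose square roots have average above $\sqrt{\gamma''}$. In particular, these weights have average above $\gamma''$.

Let $a\ge1$ be the smaller of $\ell$ and the number of positive $g_i$. For $J\subseteq[a]$, put

$$e_J=1-\sum_{i\in[a]}g_i-\sum_{i\in[a]\setminus J}g_i.$$

We claim that

$$e_{[a]}<(1+a)\alpha,\qquad e_J<2(1+|J|)\alpha\quad\text{for all }J.\tag{5.2}$$

If $a<\ell$, Cauchy–Schwarz gives $\sum_{i\le a}g_i>(2\ell-1)^2\gamma''/a\ge2\ell\gamma''$. Then every $e_J$ is below $2\alpha$, which suffices.

If $a=\ell$, then $\sum_{i\le\ell}g_i>\ell\gamma''$, which is the first inequality. We also have $e_J<1-(2\ell-j)\gamma''$, where $j=|J|$. For $j=0$ this follows from the bound just given. For $j\ge1$, the two sums in $e_J$ total at least $g_1+\dots+g_{2\ell-j}$. Finally, $1-(2\ell-j)\gamma''\le2(1+j)\alpha$ holds at $j=0$ and $j=\ell$, and hence in between. This proves (5.2).

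For a single index $z\notin x$, let $I_i=\mathbb 1(Z_{zx_i}\ge\sqrt{2g_i\log d})$ and $k(z,x)=\prod_{i\le a}(I_i-\mathbb EI_i)$. We have $k\ge-o(1)$ everywhere, and $k=1-o(1)$ when all $I_i=1$. So $\mu(\mathcal E_g)\le\mathbb E_\mu k+o(1)$.

Fix $x,x'$ and define $J$ as in Case 1. The summands of $R(x,x')$ are independent and bounded by one, and their absolute means total at most $Cd^{e_J}$. They have mean zero unless $J=[a]$. By Bernstein's inequality and a union bound, w.h.p. for all $x,x'$,

$$|R(x,x')|\le\begin{cases}C(d^{e_J/2}+1)\log d,&J\ne[a],\\ C(d^{e_J}+\log d),&J=[a].\end{cases}$$

By (5.2), $R_j=o(s^{1+j})$. Now apply Lemma 5.1 with $b=1$. □

We turn to the construction of feasible measures. Call a symmetric function $f$ on $[d]^{(a)}$ *harmonic* if $\sum_{x_a}f(x)\mu_a(x)=0$ for all $x_1,\dots,x_{a-1}$. For $a=0$, every constant is harmonic. Write $\|f\|_\mu^2=\mathbb E_{\mu_a}f^2$. The following criterion adapts the decomposition used by Grigoriev (2001) and Hopkins, Kothari and Potechin (2015), taking it with respect to $\mu$ itself.

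**Lemma 5.4.** There is $c_\ell>0$ with the following property. Let $\mu$ be an exchangeable signed measure of mass one, with either $\mu\ge0$ or $\mu_\ell>0$ everywhere. Suppose that

$$|\mathbb E_\mu f(x_A)h(x_B)|\le c_\ell\,s^{-|A\triangle B|/2}\|f\|_\mu\|h\|_\mu\tag{5.3}$$

for all harmonic $f,h$ and all $A,B\subseteq[2\ell]$ of size at most $\ell$, neither containing the other. Then $\mu$ is feasible.

*Proof.* Consider the bilinear form $\widetilde{\mathbb E}[qq']$ on polynomials of degree at most $\ell$. Its kernel contains $v_S(\sum_iv_i-s)$ for $|S|<\ell$. It also contains every monomial $v_S$ with $|S|\le\ell$ and $y_S=0$, since these occur only when $\mu\ge0$.

By orthogonal projection in $L^2(\mu_a)$, a symmetric function is a harmonic function plus a sum of functions that each omit one coordinate. Modulo the kernel, the latter coefficients give polynomials of lower degree. Descending on the degree, we may assume that $q=\sum_{a\le\ell}q_a$, where $q_a=\sum_{x\in[d]^{(a)}}f_a(x)v_x$ and $f_a$ is harmonic. Then

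$$\widetilde{\mathbb E}[q_aq_b]=\sum_c\binom ac\binom bc\,c!\,(s)_{a+b-c}\,\mathbb E_\mu f_a(x_A)f_b(x_B),$$

where $|A|=a$, $|B|=b$ and $|A\cap B|=c$.

The term with $A=B$ equals $a!(s)_a\|f_a\|_\mu^2$. Terms with strict containment vanish by harmonicity. By (5.3), every other term is at most $Cc_\ell\,s^{a/2}\|f_a\|_\mu\,s^{b/2}\|f_b\|_\mu$ in absolute value. For small $c_\ell$, it follows that $\widetilde{\mathbb E}q^2\ge0$. □

Let $\mathbf G\sim G(d,p)$ with $p=d^{-\gamma}$, and put $\xi_{ij}=G_{ij}/p$ and $\psi_{ij}=\xi_{ij}-1$. For a set $F$ of pairs of positions, write $\xi_F(x)=\prod_{\{i,j\}\in F}\xi_{x_ix_j}$, and likewise $\psi_F$.

A *diagram* consists of sets $A,B\subseteq V\subseteq[2\ell]$ with $|A|,|B|\le\ell$, together with sets of pairs

$$F\subseteq I:=K(A)\cup K(B),\qquad H\subseteq K(V)\setminus I.$$

It defines the bilinear form

$$\Lambda(f,h)=d^{-|V|}\sum_{x:V\to[d]\text{ injective}}f(x_A)h(x_B)\,\xi_F(x)\psi_H(x).$$

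Its norm $\|\Lambda\|$ is taken with respect to $\|f\|^2=d^{-|A|}\sum f^2\xi_{F\cap K(A)}$ and the analogous norm for $h$.

Put $\delta(T)=|T|-\gamma|(F\cup H)\cap K(T)|$. A *cover* is a pair $P,Q\subseteq V$ with $A\subseteq P$, $B\subseteq Q$ and $H\subseteq K(P)\cup K(Q)$. We write $Y\lesssim Y'$ if, for every fixed $\eta>0$, w.h.p. $Y\le d^\eta Y'$, simultaneously for all functions and tuples involved.

The next lemma is a form of the sparse graph matrix bound of Jones et al. (2021) and Rajendran and Tulsiani (2023). We include a short proof.

**Lemma 5.5.** For every diagram,

$$\|\Lambda\|\lesssim\max_{\text{covers}}d^{-[\delta(P)-\delta(A)+\delta(Q)-\delta(B)]/2}.$$

*Proof.* Let $M(x_A,x_B)$ be the sum of $\prod_{e\in F}G_{x(e)}\prod_{e\in H}(G_{x(e)}-p)$ over injections $x$ extending both $x_A$ and $x_B$. Then $\|\Lambda\|=d^{-\delta(V)+[\delta(A)+\delta(B)]/2}\|M\|$. So it suffices to prove

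$$\|M\|\lesssim d^\vartheta,\qquad\vartheta=\max_{\text{covers}}\big\{\delta(V)-[\delta(P)+\delta(Q)]/2\big\}.\tag{5.4}$$

Expand $\mathbb E\operatorname{tr}(MM^\top)^q$ over injections $x^1,\dots,x^{2q}$, where consecutive injections agree alternately on $B$ and on $A$. Group the terms by their pattern of coincidences. There are at most $C_q$ groups. A group using $N$ distinct indices and $L$ distinct pairs contributes at most $d^N(2p)^L$. It contributes zero unless each image of a pair of $H$ also occurs in another copy.

Let $P_t$ be the set of positions whose image under $x^t$ occurs in an earlier copy, and define $Q_t$ using later copies. In a contributing group, for $1<t<2q$, either $(P_t,Q_t)$ or $(Q_t,P_t)$ is a cover. Counting first appearances gives

$$N=\sum_t|V\setminus P_t|,\qquad L\ge\sum_t|(F\cup H)\setminus K(P_t)|.$$

Hence $N-\gamma L\le\sum_t[\delta(V)-\delta(P_t)]$. Counting last appearances gives the same bound with $Q_t$. Averaging the two, $N-\gamma L\le2q\vartheta+C$, with $C$ independent of $q$. Markov's inequality with a large constant $q$ proves (5.4). □

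**Lemma 5.6.** If $0<\gamma<\gamma_\ell(\alpha)$, then w.h.p. the uniform distribution $\mu$ on ordered $2\ell$-cliques of $\mathbf G$ exists and is feasible.

*Proof.* Choose $\bar\alpha>\alpha$ with $\gamma\le\gamma_\ell(\bar\alpha)$. Put $\sigma=d^{\bar\alpha}$ and $\varepsilon=\sigma^{-(\ell+1)/2}$, so that $d^{-1}p^{-\ell}\le\varepsilon^2$. All diagrams in this proof have $F=I$.

*Step 1: three norm bounds.* Let $\delta_k=k-\gamma\binom k2$. We claim that

$$\delta_{a+u}-\delta_a\ge(\ell+u)\bar\alpha\qquad(a\le\ell,\ 1\le u\le2\ell-a).\tag{5.5}$$

For $a=\ell$, the cases $u=1$ and $u=\ell$ are exactly the two inequalities in $\gamma\le\gamma_\ell(\bar\alpha)$. Concavity of $\delta_k$ then gives all $u\le\ell$ and $a\le\ell$. For $u>\ell$, the last $\ell$ increments total at least $2\ell\bar\alpha$, and each earlier increment is at least $\bar\alpha$. This proves (5.5).

For $P\supseteq A$, we have $\delta(P)-\delta(A)\ge\delta_{|P|}-\delta_{|A|}$. Lemma 5.5 therefore gives the following bounds.

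(a) $\|\Lambda\|\lesssim1$ for every diagram.

(b) $\|\Lambda\|\lesssim\varepsilon$ if $H\ne\varnothing$, because $(A,B)$ is then not a cover.

(c) $\|\Lambda\|\lesssim\sigma^{-|A\triangle B|/2}$ if neither of $A,B$ contains the other and $H$ touches every position of $A\triangle B$.

To check (c), consider the sum $\delta(P)-\delta(A)+\delta(Q)-\delta(B)$. If $P\ne A$ and $Q\ne B$, it is at least $2\ell\bar\alpha$. If $Q=B$, then $H\subseteq K(P)$, so $P\supseteq B\setminus A$ and the sum is at least $(\ell+|B\setminus A|)\bar\alpha$. The case $P=A$ is symmetric. Each of these bounds is at least $|A\triangle B|\bar\alpha$.

*Step 2: marginals.* When $A=B$ the form is diagonal. Then (b) says that, for $H\ne\varnothing$ and every clique $x_A$, the sum of $\psi_H$ over extensions of $x_A$ has absolute value $\lesssim\varepsilon d^{|V|-|A|}$. Expanding $\xi=1+\psi$ gives

$$\Big|d^{|A|-|V|}\sum_{x\text{ extending }x_A}\xi_{K(V)\setminus K(A)}(x)-1\Big|\lesssim\varepsilon.\tag{5.6}$$

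Take $V=[2\ell]$. The case $A=\varnothing$ shows that $\mu$ exists and equals $d^{-2\ell}\xi_{K(V)}$ times a constant $1+o(1)$. For $a\le\ell$, we obtain

$$\mu_a=d^{-a}\xi_{K([a])}\,w_a,\qquad|w_a-1|\lesssim\varepsilon.$$

In particular, $\|f\|_\mu=(1+o(1))\|f\|$.

Let $h$ be harmonic on the positions $B$, and let $r\in B$. Define

$$h'(x_{B\setminus r})=d^{-1}\sum_{x_r\notin x_{B\setminus r}}h(x_B)\prod_{i\in B\setminus r}\xi_{x_ix_r}.$$

When $x_{B\setminus r}$ is a clique, harmonicity lets us insert the factor $1-w_{|B|}$ without changing this sum. Cauchy–Schwarz, together with (5.6) for the sets $B\setminus r\subset B$, then gives

$$\|h'\|\lesssim\varepsilon\|h\|.\tag{5.7}$$

*Step 3: removing an untouched position.* Suppose $r\in B\setminus A$ is not touched by $H$. Let $\Lambda'$ be the form obtained by deleting $r$. In $\Lambda(f,h)$, sum over all $x_r\notin x_{B\setminus r}$, and subtract the terms $x_r=x_j$ for $j\in V\setminus B$. The unrestricted sum is $\Lambda'(f,h')$.

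In the term $x_r=x_j$, use $\xi^2=\xi/p$ and $\xi\psi=(1/p-1)\xi$. This term becomes a coefficient of size at most $d^{-1}p^{-(\ell-1)}$ times the form of another diagram with $F=I$. That diagram has positions $V\setminus r$, has $B_j=(B\setminus r)\cup\{j\}$ in place of $B$, and has $H\setminus K(B_j)$ in place of $H$. By (a),

$$|\Lambda(f,h)-\Lambda'(f,h')|\lesssim\varepsilon^2\|f\|\|h\|.\tag{5.8}$$

*Step 4: conclusion.* Take $A,B,f,h$ as in (5.3). Expand $\xi=1+\psi$ on the pairs outside $I$. Up to a factor $1+o(1)$, $\mathbb E_\mu f(x_A)h(x_B)$ becomes the sum of $\Lambda(f,h)$ over all $H$. There are three kinds of terms.

- If $H$ touches all of $A\triangle B$, apply (c).
- If $H\ne\varnothing$ misses a position of $A\triangle B$, remove that position. Then (5.7), (5.8) and (b) give the bound $\varepsilon^2\|f\|\|h\|$.
- If $H=\varnothing$, remove one position of $B\setminus A$ and one of $A\setminus B$. Then (5.7), (5.8) and (a) give the same bound.

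Since $\varepsilon^2\le\sigma^{-\ell}$, the total is $\lesssim\sigma^{-|A\triangle B|/2}\|f\|\|h\|$. As $\sigma/s$ grows polynomially in $d$, (5.3) holds w.h.p. Lemma 5.4 completes the proof. □

*Proof of Theorem 4.1.* Fix $\eta>0$. W.h.p. $\max|Z_{ij}|\le3\sqrt{\log d}$. Assign each tuple $x$ a pattern $g$ by rounding $(Z_{x_ix_j})_+/\sqrt{2\log d}$ down to a multiple of $\eta$ and calling the result $\sqrt{g_{ij}}$. Then $x\in\mathcal E_g$, and $g$ lies in a fixed finite set. Apply Lemma 5.3 to each pattern in this set that meets its hypothesis. By exchangeability, the objective is the $\mu$-mean of the average entry within a tuple. Hence, w.h.p. uniformly over $\mathcal P(s,d)$,

$$\widehat\beta_+^{(\ell)}(\mathbf Z)\le\big(\sqrt{\gamma_\ell(\alpha)}+\eta+o(1)\big)\sqrt{2\log d}.\tag{5.9}$$

Let $\bar Z$ be the average noise on $\mathcal S^*$, so that $\mathbb E|\bar Z|=o(1)$. The true support is feasible, and every feasible $\mu\geq0$ is a probability measure. Therefore

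$$\bar Z\le\widehat\beta_+^{(\ell)}(\mathbf X)-\beta^*\le\widehat\beta_+^{(\ell)}(\mathbf Z)\le\max|Z_{ij}|.$$

Since $\mathbb E\max Z_{ij}^2=O(\log d)$, the event on which (5.9) fails contributes $o(\sqrt{\log d})$ to the risk. This proves both upper bounds, and proves the theorem when $\gamma_\ell(\alpha)=0$.

Otherwise, fix $0<\gamma<\gamma_\ell(\alpha)$ and consider the Gaussian null. Choose $t$ with $\mathbb P(Z_{12}\ge t)=d^{-\gamma}$, so that $t\sim\sqrt{2\gamma\log d}$. Apply Lemma 5.6 to $G_{ij}=\mathbb 1(Z_{ij}\ge t)$. W.h.p. $\widehat\beta_+^{(\ell)}\ge t$, and on this event every estimator in $\mathcal H_+^{(\ell)}$ is at least $t$. Letting $\gamma\uparrow\gamma_\ell(\alpha)$ proves both lower bounds. □

For Theorem 4.2 we use a signed measure, which remains feasible in sparser graphs.

**Lemma 5.7.** Let $\ell\ge2$, $\alpha=0$, $0<\gamma<4/(5\ell-2)$ and $\theta\in(0,1)$. Put $\zeta=1+\theta\psi=1-\theta+\theta\xi$. W.h.p. there is a feasible signed measure with $\mu_2(i,j)=(1+o(1))d^{-2}\zeta_{ij}$, uniformly in $i\ne j$.

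*Proof.* Let $\mathcal F$ consist of the sets $\Gamma\subseteq K([2\ell])$ contained in $K(B_1)\cup K(B_2)$ for some $B_1,B_2$ of size at most $\ell$. Define $\mu$ to be proportional to $\sum_{\Gamma\in\mathcal F}\theta^{|\Gamma|}\psi_\Gamma$.

We first bound the density of $\Gamma\in\mathcal F$. Let $|A|\le\ell$, and let $T$ be a set of $t$ positions outside $A$. We claim that at most $t(5\ell-2)/4$ pairs of $\Gamma\cap K(A\cup T)$ meet $T$. We may assume $T\subseteq B_1\cup B_2$. For $t\le\ell/2$, the trivial bound $t\ell+\binom t2$ suffices.

For $t>\ell/2$, put $r=|T\cap B_1\cap B_2|$ and $m=(\ell-t)_+$. In $K(B_1)\cup K(B_2)$, the degrees of $T$ total at most $t(\ell-1)+r(\ell-r)$, and at least $\binom r2+r(t-r)$ pairs lie inside $T$. So the number of pairs meeting $T$ is at most

$$t(\ell-1)+rm-\binom r2\le t(\ell-1)+\binom{m+1}2\le t\Big(\ell-1+\frac{\ell+2}4\Big).$$

The last step uses $m<\ell/2<t$. This proves the claim.

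Put $\kappa=1-\gamma(5\ell-2)/4>0$ and $\varepsilon=d^{-\kappa/2}$. For a diagram with $F\cup H\in\mathcal F$, the claim gives $\delta(P)-\delta(A)\ge\kappa|P\setminus A|$, and likewise for $Q$ and $B$. By Lemma 5.5, $\|\Lambda\|\lesssim1$, and $\|\Lambda\|\lesssim\varepsilon$ if $H\ne\varnothing$. Since $\xi_{F\cap K(A)}\le C\zeta_{K(A)}$, these bounds also hold for the norms weighted by $\zeta$.

Given $A,B$, the terms of $\mu$ with $\Gamma\subseteq I$ sum to $\zeta_I$. In the other terms, substitute $\psi=\xi-1$ on $I$. They become a bounded linear combination of products $\xi_F\psi_H$ with $H\ne\varnothing$ and $F\cup H\in\mathcal F$. Taking $A=B$, as in Step 2 above, shows that the normalizing constant is $(1+o(1))d^{2\ell}$ and that

$$\mu_a=d^{-a}\zeta_{K([a])}\,w_a,\qquad|w_a-1|\lesssim\varepsilon\qquad(a\le\ell).$$

In particular $\mu_\ell>0$, and $\mu_2$ is as stated.

It remains to verify (5.3). The terms with $H\ne\varnothing$ contribute $\lesssim\varepsilon\|f\|_\mu\|h\|_\mu$. In the term $\zeta_I$, remove a position $r\in B\setminus A$ as in Step 3, with $\zeta$ in place of $\xi$. The proof of (5.7) applies, since expanding $\zeta=1+\theta\psi$ into stars gives $d^{-1}\sum_{x_r}\prod_{i\in B\setminus r}\zeta_{x_ix_r}=1+o(1)$ uniformly. Because $0<\zeta\le1/p$, each term with $x_r=x_j$ is bounded by $d^{-1}p^{-(\ell-1)}\le\varepsilon^2$ times a bounded combination of forms with $H=\varnothing$, evaluated at $|f|,|h|$.

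Altogether, $|\mathbb E_\mu f(x_A)h(x_B)|\lesssim\varepsilon\|f\|_\mu\|h\|_\mu$. Since $s=d^{o(1)}$, Lemma 5.4 applies. □

*Proof of Theorem 4.2.* Threshold at $t\sim\sqrt{2\gamma\log d}$ as before, and use the measure of Lemma 5.7. Its marginal $\mu_2$ gives mass $\theta+o(1)$ to the edges. The objective is therefore at least

$$(\theta-o(1))t-2d^{-2}\sum_{i\ne j}|Z_{ij}|=(\theta-o(1))t.$$

Letting $\theta\uparrow1$ and $\gamma\uparrow4/(5\ell-2)$ gives the lower bound.

For the upper bound, semidefiniteness gives $\mu_\ell\ge0$. For $|S|=\ell-1$, it also gives $y_S-y_{S\cup\{i\}}=\widetilde{\mathbb E}(v_S-v_{S\cup\{i\}})^2\ge0$. So the conditional law of $x_\ell$ given $x_1,\dots,x_{\ell-1}$ has atoms of size at most $1/(s-\ell+1)$.

Call $i\notin S$ *large* if the average of $Z_{ij}$ over $j\in S$ exceeds $(1+\eta)\sqrt{2\log d/(\ell-1)}$. For fixed $S$, these events are independent and have probability at most $d^{-1-2\eta}$. By a union bound, w.h.p. every $S$ has at most $C$ large indices. Their conditional mass is $O(1/s)$. The objective is the $\mu_\ell$-mean of $(\ell-1)^{-1}\sum_{j<\ell}Z_{x_jx_\ell}$, and w.h.p. $\max|Z_{ij}|\le3\sqrt{\log d}$. Letting $\eta\downarrow0$ gives the bound. □

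### 5.2 Proof for Stochastic Block Model

*Proof of Theorem 4.3.* For any $\beta^*\ge p$, the graph can be coupled to contain $G(d,p)$. If $\gamma<\gamma_\ell(\alpha)$, Lemma 5.6 gives a feasible probability measure supported on cliques. So the value is $1$.

Now let $\gamma>\gamma_\ell(\alpha)$, and fix $\gamma_0$ strictly between them. Realize $G(d,p)$ by thresholding Gaussian noise. For large $d$, every ordered $2\ell$-clique lies in $\mathcal E_g$ for the constant pattern $g\equiv\gamma_0$. By Lemma 5.3, cliques have mass $o(1)$ under every feasible $\mu\ge0$. Every other tuple misses at least one of its $\binom{2\ell}2$ edges, and exchangeability gives the claim. □

*Proof of Theorem 4.4.* (i) Let $y$ be feasible for $\omega_\ell$, and put $N=\sum_iv_i$. Let $M$ be a symmetric matrix indexed by $[d]^{(\ell)}$. Suppose it is $0$ on overlapping tuples and $1$ on disjoint tuples whose union is a clique. The matrix $Y=(y_{x\cup x'})$ is positive semidefinite and vanishes on non-cliques, so

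$$\widetilde{\mathbb E}(N)_{2\ell}=\langle M,Y\rangle\le\|M\|\operatorname{tr}Y=\|M\|\,\widetilde{\mathbb E}(N)_\ell.\tag{5.10}$$

Put $\lambda=\max\{1,\|M\|\}^{1/\ell}$. The polynomial

$$\lambda^{-2\ell}\big[(\lambda t)_{2\ell}-\|M\|(\lambda t)_\ell\big]-t$$

is monic of degree $2\ell$ in $t$, with bounded coefficients. After adding a constant $C$, it is nonnegative on $\mathbb R$, and hence a sum of squares. Substituting $t=N/\lambda$ and using (5.10) gives $\widetilde{\mathbb E}N\le C\lambda$.

If $\gamma>2/(3\ell-1)$, set all remaining entries of $M$ to zero. Here $\delta_{2\ell}<\delta_\ell$, so concavity gives $\delta_{2\ell}<\delta_k$ for $\ell\le k<2\ell$. Lemma 5.2 with $\Delta<0$ bounds all row sums by a constant. Hence $\omega_\ell\le C$.

If $\gamma\le2/(3\ell-1)$, take the diagram with $[2\ell]=A\sqcup B$, $F=I$, and $H$ the set of all pairs between $A$ and $B$. Let $M$ be its matrix from Lemma 5.5, divided by $(1-p)^{\ell^2}$. In every cover, one of $P,Q$ equals $V$. The other has $\delta$-value at least $\min\{\delta_\ell,\delta_{2\ell}\}=\delta_\ell$. By (5.4),

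$$\lambda\lesssim d^{(\delta_{2\ell}-\delta_\ell)/(2\ell)}=d^{\alpha_0},\qquad\alpha_0=\frac12-\frac{(3\ell-1)\gamma}4.$$

This is the upper bound. If $\gamma\ge2/(3\ell+1)$, then $\alpha_0\le1/(3\ell+1)$, so $\gamma<\gamma_\ell(\alpha)$ for every $0<\alpha<\alpha_0$. Lemma 5.6 with $s=\lceil d^\alpha\rceil$ gives the matching lower bound. If $\alpha_0=0$, the bound $\omega_\ell\ge1$ suffices.

(ii) For $\ell\ge2$, each $y_{\{i,j\}}$ is a diagonal entry of the moment matrix. So $\mu_2\ge0$ and $\widehat\beta^{(\ell)}_{\rm SoS}\le1$. The case $\gamma<\gamma_\ell(\alpha)$ now follows from Theorem 4.3.

If the value is $1$, an optimizer has $y_{\{i,j\}}=0$ on every non-edge. A zero diagonal entry of a positive semidefinite matrix forces a zero row. Applying this twice gives $y_S=0$ for every non-clique $S$, and therefore $s\le\omega_\ell$. For $\gamma>\gamma'$, this contradicts (i).

(iii) Apply Lemma 5.7 and let $\theta\uparrow1$. □

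## 6 Conclusions

For $s\le d^{1/(2\ell)}$, we found the exact asymptotic risk of every fixed level of the nonnegative SoS hierarchy. In this range, the clique-counting solution on a suitably thresholded matrix is asymptotically optimal among all feasible solutions. Two questions remain open: the constant for the plain hierarchy within (1.2), and the risk for $\ell\ge2$ when $d^{1/(2\ell)}\ll s\ll\sqrt d$.
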